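# Random Projection Ensembles for Singular Covariance Matrices: Lower Bounds, and Lattice Ensembles that Beat the Monte Carlo Rate at Exponential Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A singular $d\times d$ covariance matrix of rank $\rho$ can be given a regularized inverse by inverting its random $k$-dimensional compressions and taking the expectation. Kabán showed that roughly $d/\epsilon^2$ independent projections approximate this expectation to relative error $\epsilon$ in expected spectral norm, if $\rho-k$ is at least logarithmic in $d$. We ask what can be gained from non-Gaussian, dependent and weighted projections. We assume that they are chosen without seeing the matrix, that the weights have bounded absolute sum, and that the non-zero eigenvalues have bounded ratio. For fixed $k\le\rho-4$ we construct a lattice ensemble of size $C^d\epsilon^{-(\rho+k-1)/(\rho-2)}$, whose exponent is below $2$ and independent of $d$. For fixed $k\le\rho-2$ and $\epsilon<1/2$, every ensemble needs order $(d/\epsilon)^{(\rho-k+1)/(\rho-k-1)}$ members. The exponents of $\epsilon$ agree for $k=1$, and a gap remains for $2\le k\le\rho-4$. The exponential factor is unavoidable: for each $\beta>0$ there is $c>0$ such that, for large $d$ and $\rho\le d^c$, every ensemble of size $d\le m\le e^{cd}$ has error at least $m^{-\beta}\sqrt{d/m}$.

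*Keywords:* Singular covariance; precision matrix; random projections; lattice rules; lower bounds.

*Mathematics Subject Classification:* 15B52, 65C05, 65D32

## 1. Introduction

When features outnumber observations, the sample covariance has no inverse, although many learning algorithms require one. Marzetta, Tucci and Simon [13] proposed to compress the matrix at random, invert it in the smaller space, and average. The method assumes no sparsity, and it has been used for instance in discriminant analysis [7].

Let $M$ be a $d\times d$ positive semi-definite matrix of rank $\rho<d$, and let $1\le k\le\rho-2$. For a $k\times d$ matrix $R$ write
$$U_M(R)=R^T(RMR^T)^{-1}R,\qquad \mathrm{cov}_k^-(M)=\mathrm E\,U_M(R),$$
where the expectation is over standard Gaussian $R$. In practice it is replaced by an average of $m$ terms. Kabán [9,10] bounded the required $m$ for independent Gaussian projections, and asked about non-Gaussian projections and the best choice of $k$. To find the limits of such modifications, we allow the following class.

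**Definition 1.1.** An *ensemble of size $m$* is a random list of at most $m$ pairs $(w_i,R_i)$. Each $R_i$ is a $k\times d$ matrix of rank $k$, and the real weights satisfy $\sum_i|w_i|\le2$. The joint law is arbitrary, but does not depend on $M$.

Fix $\kappa>1$. Let $\mathcal M$ be the set of $d\times d$ positive semi-definite matrices of rank $\rho$ with $\lambda_1/\lambda_\rho\le\kappa$. We study
$$\mathrm{err}(m)=\inf_{\text{ensembles}}\ \sup_{M\in\mathcal M}\ \frac{\mathrm E\,\big\|\sum_iw_iU_M(R_i)-\mathrm{cov}_k^-(M)\big\|}{\|\mathrm{cov}_k^-(M)\|},$$
where $\|\cdot\|$ is the spectral norm, and a singular $R_iMR_i^T$ counts as infinite error. Let $m(\epsilon)$ be the least $m$ with $\mathrm{err}(m)\le\epsilon$.

### 1.1. Context and Summary of Main Results

Throughout, put
$$\nu=\rho-k+1\ge3,\qquad q=\frac{\rho+k-1}{\rho-2}.$$
Using a theorem of Youssef [17], Theorem 5.1 of [10] gives $m(\epsilon)=O(d/\epsilon^{2+2/\eta})$ for any $\eta>0$, provided $\nu>a\log(d-\rho)+a$ with $a$ depending on $\eta$. Related work describes the high-dimensional limit of $U_M(R)$ [11].

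An average of independent copies cannot have an exponent of $1/\epsilon$ below $2$. Dependent samples are known to reduce the variance of random features [3,12]. Here, however, the integrand is unbounded along a variety whose position depends on the unknown $M$. It has only finitely many moments, so standard quasi-Monte Carlo bounds do not apply. We know of no published bound for this problem with exponent below $2$.

Our results are stated formally in Theorems 4.1, 5.1 and 5.2. In the first two, the constants depend only on $k,\rho,\kappa$.

- If $k\le\rho-4$, then $m(\epsilon)\le C^d\epsilon^{-q}$ for $0<\epsilon<1$. Here $q<2$, and $q$ is close to $1$ when $k\ll\rho$.
- If $\epsilon<1/2$, then $m(\epsilon)\ge c\,(d/\epsilon)^{\nu/(\nu-2)}$. Hence the exact exponent for $k=1$ and $\rho\ge5$ is $\rho/(\rho-2)$. Also, at fixed rank no ensemble of size $O(d)$ suffices, so no choice of projections removes the need for a rank condition in [10].
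- For each $\beta>0$ there is $c>0$ such that $\mathrm{err}(m)\ge m^{-\beta}\sqrt{d/m}$ whenever $d$ is large, $\rho\le d^c$ and $d\le m\le e^{cd}$. In this range both exponents of [10] are essentially optimal among all ensembles.

Several ideas come from elsewhere. Random generators and random shifts for lattice rules go back to Bakhvalov [1] and to Cranley and Patterson [5]. Beck and Chen [2], and Chen and Travaglini [4], showed that lattices can have far smaller $L^1$ than $L^2$ discrepancy for half-spaces, and our construction exploits the same effect. The first lower bound uses test functions in the spirit of Wagner's bounds for potentials of point sets [15]. The second uses Welch's rank argument [16].

## 2. Tools

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_*$ for the nuclear norm. The map $\pi$ extracts the first $\rho$ coordinates of a vector. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $k,\rho,\kappa$.

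The matrix $U_M(R)$ depends on $R$ only through its row space $E$, and $1/\|U_M(R)\|$ is the minimum of $x^TMx$ over unit vectors $x\in E$. If $P$ is a $k\times\rho$ standard Gaussian matrix, each diagonal entry of $(PP^T)^{-1}$ has law $1/\chi^2_\nu$. When $M$ is a projection, $\mathrm{cov}_k^-(M)$ has eigenvalues $k/\rho$ and $k/(\nu-2)$; see [10, (3.15)]. Monotonicity of the inverse then gives
$$\frac{k}{(\nu-2)\lambda_1(M)}\le\|\mathrm{cov}_k^-(M)\|\le\frac{k}{(\nu-2)\lambda_\rho(M)}.\tag{2.1}$$

For a uniformly random $k$-dimensional subspace $E\subset\mathbb R^n$, $n\ge\rho$, we also have
$$\Pr\{\exists x\in E:\ |x|=1,\ |\pi x|\le z/\sqrt n\}\le Cz^\nu.\tag{2.2}$$
To see this, let $E$ be the row space of a Gaussian matrix $R=[P\ S]$. The event is independent of $\{|R|^2\le2kn\}$, which has probability at least $1/2$. Together the two events force $\mathrm{tr}(PP^T)^{-1}\ge1/(2kz^2)$, which has probability at most $Cz^\nu$.

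### 2.1. First moments of random lattice rules

**Lemma 2.1.** *Let $1<p<2$. If $Y_j\ge0$ satisfy $\sum_j\Pr\{Y_j>\lambda\}\le(\lambda_0/\lambda)^p$ for all $\lambda>0$, then $\mathrm E(\sum_jY_j^2)^{1/2}\le C_p\lambda_0$.*

**Proof.** Split $Y_j=\min(Y_j,\lambda_0)+(Y_j-\lambda_0)_+$. By the triangle and Jensen inequalities, the expectation is at most
$$\Big(\int_0^{\lambda_0}2\lambda(\lambda_0/\lambda)^p\,d\lambda\Big)^{1/2}+\int_{\lambda_0}^\infty(\lambda_0/\lambda)^p\,d\lambda=C_p\lambda_0.\qquad\square$$

**Lemma 2.2.** *Let $1<p<2$, and let $h$ be a square integrable matrix-valued function on a torus. Suppose that the Frobenius norms $a_\xi$ of its Fourier coefficients satisfy $\sum_\xi(a_\xi-\lambda)_+\le A\lambda^{1-p}$ for all $\lambda>0$. If $X,Z$ are independent and uniform on the torus, then*
$$\mathrm E\Big|\frac1n\sum_{j=1}^nh(X+jZ)-\mathrm Eh(X)\Big|\le C_p(A/n)^{1/p}.$$

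**Proof.** By Parseval's identity, the mean squared error given $Z$ is $\sum_{\xi\ne0}Y_\xi^2$, where
$$Y_\xi=a_\xi\Big|\frac1n\sum_{j=1}^ne^{ij\langle\xi,Z\rangle}\Big|.$$
Let $\vartheta$ be the distance from $\langle\xi,Z\rangle/2\pi$ to the integers. It is uniform on $[0,1/2]$, and $Y_\xi\le a_\xi\min\{1,1/(2n\vartheta)\}$. Hence
$$\sum_{\xi\neq0}\Pr\{Y_\xi>\lambda\}\le\sum_{a_\xi>\lambda}\frac{a_\xi}{n\lambda}\le\frac2{n\lambda}\sum_\xi(a_\xi-\lambda/2)_+\le\frac{4A}{n\lambda^p}.$$
Apply the Cauchy–Schwarz inequality in $X$, and then Lemma 2.1. $\square$

### 2.2. The Fourier transform of a compressed inverse

Let $M\in\mathcal M$ have $\lambda_\rho(M)=1$. For standard Gaussian $R$ put
$$\Phi(\xi)=\mathrm E\big[U_M(R)e^{i\langle\xi,R\rangle}\big].$$
In an eigenbasis of $M$, write $M=\mathrm{diag}(\Lambda,0)$, $R=[P\ S]$ and $\xi=[\xi_1\ \xi_2]$, where $P$ and $\xi_1$ have $\rho$ columns. The next lemma shows that the large values of $\Phi$ lie near a set whose dimension does not grow with $d$.

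**Lemma 2.3.** *With $K=I_k+\xi_1\xi_1^T$,*
$$|\Phi(\xi)|\le Cd\,\|K\|\,(\det K)^{-\rho/2}e^{-|\xi_2|^2/4}.$$

**Proof.** Let $W=P\Lambda P^T$. The Gaussian integral for $1/\det W$ gives
$$W^{-1}=(2\pi)^{-k}\,\mathrm{adj}(W)\int_{\mathbb R^{k\times2}}e^{-\mathrm{tr}(V^TWV)/2}\,dV.$$
Insert this into $\Phi$ and exchange the integrals, which is allowed because $|U_M(R)|$ is integrable.

For fixed $V$, put $\Sigma=(I+VV^T)^{-1}$ and substitute $P=\Sigma^{1/2}Z$. The Jacobian is $(\det\Sigma)^{\rho/2}$. Since $I\preceq\Lambda\preceq\kappa I$, the quadratic form $|P|^2+\mathrm{tr}(V^TWV)$ lies between $|Z|^2$ and $\kappa|Z|^2$. Moreover,
$$R^T\mathrm{adj}(W)R=\det\Sigma\cdot[Z\ \ \Sigma^{-1/2}S]^T\,\mathrm{adj}(Z\Lambda Z^T)\,[Z\ \ \Sigma^{-1/2}S].$$
Apart from the factor $\det\Sigma$, each entry is a polynomial of degree $2k$ in $Z$ and at most two columns of $S$. Its coefficients are at most $C(1+|V|^2)$ in modulus.

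The Fourier transform of a polynomial times a Gaussian is a polynomial times the dual Gaussian. Therefore each entry of $\Phi(\xi)$ has modulus at most
$$Ce^{-|\xi_2|^2/4}\int(1+|V|^2)(\det\Sigma)^{\rho/2+1}e^{-\mathrm{tr}B/(4\kappa)}\,dV,\qquad B=\Sigma^{1/2}\xi_1\xi_1^T\Sigma^{1/2}.$$
Now $e^{-\mathrm{tr}B/(4\kappa)}\le C\det(I+B)^{-\rho/2-1}$, and $\det(I+B)/\det\Sigma=\det(K+VV^T)$. After the substitution $V=K^{1/2}V'$, whose Jacobian is $\det K$, the integral is at most
$$C\|K\|(\det K)^{-\rho/2}\int(1+|V'|^2)\det(I+V'V'^T)^{-\rho/2-1}\,dV'.$$

The last integral is finite. For $k=1$ this follows from $\rho\ge3$. For $k\ge2$, the singular values $t_1\ge t_2$ of $V'$ have volume element at most $Ct_1^kt_2^{k-2}dt_1dt_2$. The integrand is at most $C(1+t_1)^{-\rho}(1+t_2)^{-\rho-2}$, and $\rho\ge k+2$. Summing the squares of the $d^2$ entries completes the proof. $\square$

**Lemma 2.4.** *Let $N=kd$ and $\ell=8\sqrt N$. For every rotated and translated copy $\Gamma$ of $(2\pi/\ell)\mathbb Z^N$ and every $\lambda>0$,*
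$$\sum_{\xi\in\Gamma}(|\Phi(\xi)|-\lambda)_+\le C^d\ell^N\lambda^{1-q}.$$

**Proof.** Let $s_1\ge\dots\ge s_k$ be the singular values of $\xi_1$, and put
$$f(\xi)=(1+s_1)^{2-\rho}f_0(\xi),\qquad f_0(\xi)=e^{-|\xi_2|^2/8}\prod_{j\ge2}(1+s_j)^{-\rho}.$$
The cubic cells centred at the points of $\Gamma$ have diameter less than $1$. Singular values are $1$-Lipschitz, so Lemma 2.3 gives $|\Phi(\xi)|\le Cd\,f(\xi')$ for every $\xi'$ in the cell of $\xi$. Consequently
$$\#\{\xi\in\Gamma:|\Phi(\xi)|>\lambda\}\le\ell^N\,\mathrm{vol}\{f>\lambda/(Cd)\}.$$

The volume element of the singular values of $\xi_1$ is a constant multiple of
$$\prod_js_j^{\rho-k}\prod_{i<j}(s_i^2-s_j^2)\le\prod_js_j^{\rho+k-2j}.$$
On $\{f>\lambda\}$ we have $s_1^{\rho-2}<f_0/\lambda$. Integrating first in $s_1$ gives
$$\mathrm{vol}\{f>\lambda\}\le C\lambda^{-q}\int e^{-q|\xi_2|^2/8}d\xi_2\ \prod_{j\ge2}\int_0^\infty\frac{s^{\rho+k-2j}}{(1+s)^{q\rho}}\,ds\le C^d\lambda^{-q},$$
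because $q\rho>\rho+k-1$. So the count above is at most $C^d\ell^N\lambda^{-q}$. Integrate this bound from $\lambda$ to infinity. $\square$

### 2.3. Laguerre test functions

Define polynomials $g_j$ of degree $2j$ on $\mathbb R^\rho$ by
$$\sum_{j\ge0}z^jg_j(y)=(1-z)^{-\rho/2}\exp\Big(-\frac{z|y|^2}{2(1-z)}\Big).$$
These are Laguerre polynomials in $|y|^2/2$, and the right side is the density of $\mathcal N(0,(1-z)I)$ relative to $\mathcal N(0,I)$. Let $y,y'$ be independent standard Gaussian vectors, let $|a|\le1$, and let $f$ be integrable and homogeneous of degree $-2$. Comparing coefficients gives
$$\mathrm Eg_j^2=\binom{j+\rho/2-1}{j},\qquad \mathrm E_{y'}\,g_j\big(ay+\sqrt{1-a^2}\,y'\big)=a^{2j}g_j(y),\qquad \mathrm E[g_jf]=\mathrm Ef.\tag{2.3}$$
The last identity follows from $\mathrm Ef(\sqrt{1-z}\,y)=\mathrm Ef/(1-z)$.

**Lemma 2.5.** *Let $G$ be a $\rho\times d$ standard Gaussian matrix and $n\ge1$. For a unit vector $x$ put $H_x=g_{n-1}(Gx)\,xx^T$. Let $R$ be fixed, of rank $k$, and let $\Pi_R$ project onto its row space. Then*
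$$\mathrm E\langle H_x,H_{x'}\rangle=\binom{n+\rho/2-2}{n-1}\langle x,x'\rangle^{2n},\qquad(\nu-2)\,\mathrm E\langle U_{G^TG}(R),H_x\rangle=|\Pi_Rx|^{2n}.$$

**Proof.** The first formula follows from the first two identities in (2.3).

For the second, choose orthonormal rows $r_1,\dots,r_k$ for $R$ with $\Pi_Rx=ar_1$, and put $Y=GR^T$. Then $x^TU_{G^TG}(R)x=a^2[(Y^TY)^{-1}]_{11}$. Given $Y$, the mean of $g_{n-1}(Gx)$ is $a^{2n-2}g_{n-1}(Gr_1)$. The entry $[(Y^TY)^{-1}]_{11}$ is homogeneous of degree $-2$ in $Gr_1$ and has mean $1/(\nu-2)$. Apply the last identity in (2.3). $\square$

## 3. Reductions for Arbitrary Ensembles

**Lemma 3.1 (Members can be assumed Gaussian).** *An ensemble with worst-case error $\epsilon$ can be re-randomized, without changing its weights or increasing its error, so that the following holds conditionally on the original list. Each $R_i$ is standard Gaussian, and the joint law is invariant under common rotations of $\mathbb R^d$. Moreover, $\omega=\mathrm E\sum_iw_i$ satisfies $|\omega-1|\le\epsilon$.*

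**Proof.** Orthonormalize the rows of each $R_i$, and multiply all members on the right by one independent Haar orthogonal matrix $O$. Since $U_M(RO)=O^TU_{OMO^T}(R)O$ and $\mathcal M$ is rotation invariant, the worst-case error does not increase. Then multiply each member on the left by the square root of an independent $k\times k$ Wishart matrix with $d$ degrees of freedom. This makes it Gaussian and preserves its row space. The mean output is now $\omega\,\mathrm{cov}_k^-(M)$, so Jensen's inequality gives the last claim. $\square$

Next we restrict attention to a family on which each member is explicit. For $b\in\mathbb R^\rho$ define $M_b$ by
$$x^TM_bx=|\pi x-x_db|^2.$$
Its non-zero eigenvalues are $1,\dots,1,1+|b|^2$. So $M_b\in\mathcal M$ for $|b|\le2r$, where $r=\sqrt{\kappa-1}/2$.

Let $E$ be the row space of a Gaussian $R$, and put
$$A=\{x\in E:x_d=1\},\qquad L=\pi A.$$
Almost surely $\pi$ is injective on $E$, and $L$ is an affine flat of codimension $\nu$ in $\mathbb R^\rho$. Let $x(b)$ be the point of $A$ whose image in $L$ is closest to $b$. Choose a basis $f_1,\dots,f_{k-1}$ of $\{x\in E:x_d=0\}$ with orthonormal images under $\pi$. Then $x(b),f_1,\dots,f_{k-1}$ is an $M_b$-orthogonal basis of $E$, so for $b\notin L$
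$$U_{M_b}(R)=\frac{x(b)x(b)^T}{\mathrm{dist}(b,L)^2}+V,\qquad V=\sum_jf_jf_j^T\preceq U_{M_0}(R).\tag{3.1}$$

Let $\mathcal D=(-\Delta)^{\sigma}$ on $\mathbb R^\rho$, with $\sigma=(\nu-2)/2$. For even $\nu$ this is a differential operator. For odd $\nu$ its kernel away from the origin is a constant multiple of $|b|^{2-\rho-\nu}$.

**Lemma 3.2 (A member is a potential of a flat).** *There are $c_1,c_2>0$, depending only on $\nu$, such that for every smooth compactly supported matrix-valued $\Psi$,*
$$\int\langle U_{M_b}(R),\mathcal D\Psi(b)\rangle\,db=c_1\int_Lx(b)^T\Psi(b)x(b)\,db-c_2\int\frac{\langle V,\Psi(b)\rangle}{\mathrm{dist}(b,L)^{\nu-2}}\,db.$$
*The integral over $L$ uses its $(k-1)$-dimensional volume.*

**Proof.** The left side converges absolutely by the decay of $\mathcal D\Psi$. The constant $V$ in (3.1) contributes nothing to it, since $\int\mathcal D\Psi=0$.

Use coordinates $t\in\mathbb R^{k-1}$ along $L$ and $y\in\mathbb R^\nu$ normal to $L$. Then $x(b)x(b)^T$ is a quadratic polynomial $Q(t)$ with $\Delta Q=2V$. For $\zeta\ne0$, the symbol of $\mathcal D$ expands as
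$$(|\tau|^2+|\zeta|^2)^\sigma=|\zeta|^{2\sigma}+\sigma|\tau|^2|\zeta|^{2\sigma-2}+O(|\tau|^4).$$
Integration against $Q(t)$ involves only derivatives of order at most two at $\tau=0$. Hence
$$\int\langle Q,\mathcal D\Psi\rangle\,dt=(-\Delta_y)^\sigma\int\langle Q,\Psi\rangle\,dt-2\sigma(-\Delta_y)^{\sigma-1}\int\langle V,\Psi\rangle\,dt.$$
Indeed, both sides vanish at infinity and their Fourier transforms agree off the origin.

Now integrate against $|y|^{-2}$, which is a positive multiple of the kernel of $(-\Delta)^{-\sigma}$ on $\mathbb R^\nu$ [14, Chapter V]. The first term gives evaluation at $y=0$. The second gives the Newton potential, whose kernel is a positive multiple of $|y|^{2-\nu}$. $\square$

To estimate integrals over $L$ we parametrize it. Let $s$ be the last column of $R$, and choose an orthonormal basis $e_1,\dots,e_{k-1}$ of $s^\perp$ as a function of $s$. For $t\in\mathbb R^{k-1}$ put
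$$u_t=s/|s|^2+\sum_jt_je_j,\qquad x_t=R^Tu_t\in A.$$
Given $s$, the first $d-1$ coordinates of $x_t$ are independent $\mathcal N(0,|u_t|^2)$ variables, and $|u_t|^2=|s|^{-2}+|t|^2$. The Jacobian $J$ of $t\mapsto\pi x_t$ is the volume spanned by $k-1$ standard Gaussian vectors in $\mathbb R^\rho$. (For $k=1$ there is no integration and $J=1$.) Fix a non-zero smooth function $0\le\theta\le1$ supported in $\{|b|\le r\}$.

**Lemma 3.3.** *We have $\mathrm E\int_L\theta(b)|x(b)|^2db\ge c_0d$, where $c_0>0$ depends only on $k,\rho,\kappa$. If $\mathcal E_t$ is a measurable family of events with $\Pr(\mathcal E_t)\le p$ for all $t$, then with $a=1/(4\rho)$,*
$$\mathrm E\int J\,\theta(\pi x_t)\,(d+|x_t|^2)\,\mathbf 1_{\mathcal E_t}\,dt\le Cd\,p^{a}.$$

**Proof.** Given $s$ and the first $\rho$ columns of $R$, the mean of $|x_t|^2$ is at least $(d-\rho)\min(1,|u_t|^2)$. The law of these columns does not depend on $d$, and $d-\rho\ge d/(\rho+1)$. This gives the first claim.

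Given $s$, the $L^{1/a}$ norm of $J(d+|x_t|^2)$ is at most $Cd(1+|u_t|)^2$, and $\Pr\{|\pi x_t|\le r\}\le C(1+|u_t|)^{-\rho}$. By Hölder's inequality, the conditional $L^{1/(1-a)}$ norm of $J\theta(\pi x_t)(d+|x_t|^2)$ is at most
$$Cd(1+|u_t|)^{2-\rho(1-2a)}\le Cd(1+|t|)^{5/2-\rho}.$$
This bound does not involve $s$, and it is integrable over $\mathbb R^{k-1}$ because $\rho\ge k+2$. A second use of Hölder's inequality supplies the factor $p^a$. $\square$

## 4. Main Result for Lattice Ensembles

**Theorem 4.1 (An exponent below two).** *Let $1\le k\le\rho-4$ and $d>\rho$. For every $m\ge1$,*
$$\mathrm{err}(m)\le C^d\,m^{-(\rho-2)/(\rho+k-1)},$$
*where $C$ depends only on $k,\rho,\kappa$. The bound is achieved by an ensemble with non-negative weights whose law depends only on $k,d,m$.*

**Proof.** The empty ensemble has error $1$, so assume $m\ge2$. The hypothesis on $k$ means that $1<q<2$ and $\nu\ge5$.

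*The weight function.* Let $N=kd$ and $\ell=8\sqrt N$. Let $\mathbb B\subset\mathbb R^{k\times d}$ be the centred ball of radius $2\sqrt N$, and put
$$\chi(R)=\frac{\mathrm{vol}(\mathbb B\cap(\mathbb B+R))}{\mathrm{vol}\,\mathbb B}.$$
This function is radial and supported in $2\mathbb B\subset[-\ell/2,\ell/2]^N$. It is a normalized autocorrelation, so $\chi(R)=\mathrm E_\zeta e^{i\langle\zeta,R\rangle}$ for some random matrix $\zeta$.

For $R\in\mathbb B$ the intersection contains a ball of radius $\sqrt N$, so $\chi(R)\ge2^{-N}$. Let $\gamma$ be the standard Gaussian density. By Markov's inequality, $z=\int\chi\gamma\ge2^{-N-1}$. Thus $\phi=\chi\gamma/z$ is a radial probability density with $\phi\le2$. As $U_M$ is homogeneous of degree zero,
$$\int\phi\,U_M=\mathrm{cov}_k^-(M).$$

*The ensemble.* Put $v=\mathrm{vol}(2\mathbb B)\le(32\pi e)^{N/2}$ and $n=\lfloor m\ell^N/(2v)\rfloor$. Then $\ell^N/n\le4v/m$. Draw $X,Z$ independently and uniformly from the cube $[-\ell/2,\ell/2)^N$, and set
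$$R_j=X+jZ\pmod\ell,\qquad w_j=\frac{\ell^N}{n}\,\phi(R_j),\qquad j=1,\dots,n,$$
reducing entrywise into the cube. Keep the pairs with $w_j>0$. If more than $m$ remain, or if $\sum_jw_j>2$, use the empty ensemble instead.

The $R_j$ are uniform and pairwise independent. So the number of pairs kept has mean and variance at most $m/2$. The sum of the weights has mean $1$ and variance at most $(\ell^N/n)\int\phi^2\le8v/m$. By Chebyshev's inequality, the empty ensemble is substituted with probability at most $(2+8v)/m$. This adds at most $C^d/m$ to the relative error.

*The error.* By scaling, assume $\lambda_\rho(M)=1$. Regard $h=\ell^N\phi\,U_M$ as a function on the torus of side $\ell$. It is square integrable, because $\|U_M(R)\|\le|R|^2\,\mathrm{tr}(PP^T)^{-1}$ and $\nu\ge5$. Its Fourier coefficient at $\xi\in(2\pi/\ell)\mathbb Z^N$ is $z^{-1}\mathrm E_\zeta\Phi(\zeta-\xi)$. By Jensen's inequality and Lemma 2.4, the norms $a_\xi$ of these coefficients satisfy
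$$\sum_\xi(a_\xi-\lambda)_+\le z^{-1}\mathrm E_\zeta\sum_\xi\big(|\Phi(\zeta-\xi)|-z\lambda\big)_+\le C^d\ell^N\lambda^{1-q}.$$
Lemma 2.2 now gives
$$\mathrm E\Big|\sum_jw_jU_M(R_j)-\mathrm{cov}_k^-(M)\Big|\le C\big(C^d\ell^N/n\big)^{1/q}\le C^dm^{-1/q}.$$
The Frobenius norm dominates the spectral norm, and $\|\mathrm{cov}_k^-(M)\|\ge c$ by (2.1). $\square$

**Remark 4.1.** By pairwise independence, the untruncated lattice sum has the same mean squared Frobenius error as independent uniform sampling with the same weight function. Its advantage appears in the first moment, which is the criterion used in [10].

## 5. Main Results for Arbitrary Ensembles

### 5.1. A lower bound at every size

**Theorem 5.1 (Necessary ensemble size).** *Let $1\le k\le\rho-2$, $d>\rho$ and $\kappa>1$. For every $m\ge1$,*
$$\mathrm{err}(m)\ge\min\big\{\tfrac12,\ c\,d\,m^{-(\nu-2)/\nu}\big\},$$
*where $c>0$ depends only on $k,\rho,\kappa$.*

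By Lemma 3.2, applying $\mathcal D$ to a finite ensemble leaves mass on $m$ flats, whereas the infinite ensemble spreads this mass out. We detect the difference with a test function supported near the flats.

**Proof.** Take an ensemble with worst-case error $\epsilon\le1/2$, in the form given by Lemma 3.1. Then $\omega\ge1/2$. Let $A_i,L_i,x_i(b)$ be the objects of Section 3 for $R_i$, and put
$$F(b)=\sum_iw_iU_{M_b}(R_i)-\mathrm{cov}_k^-(M_b).$$
By (2.1), $\|\mathrm{cov}_k^-(M_b)\|\le k$ and $\mathrm E\,\mathrm{tr}\,U_{M_b}(R)\le kd$ for all $b$. Hence
$$\mathrm E\|F(b)\|\le k\epsilon\ \text{ for }|b|\le2r,\qquad \mathrm E\|F(b)\|\le3kd\ \text{ for all }b.\tag{5.1}$$

*The test function.* Let $\eta,\mu\in(0,1)$ be constants to be chosen, and put $\delta=(\mu/m)^{1/\nu}$. If $b$ is within $\delta$ of some $L_j$, take the first such $j$ and set
$$\Psi_0(b)=x_j(b)x_j(b)^T/|x_j(b)|^2.$$
Otherwise set $\Psi_0(b)=0$. Let $\Psi=\theta\cdot(\Psi_0*\varphi_\delta)$, where $\varphi_\delta$ is a standard non-negative mollifier of radius $\delta$.

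Then $\Psi\succeq0$ and $\mathrm{tr}\,\Psi\le\theta$. The support $\Omega$ of $\Psi$ has volume at most $Cm\delta^\nu=C\mu$. Derivatives of $\Psi$ of order $j$ have nuclear norm at most $C_j\delta^{-j}$. It follows that
$$\|\mathcal D\Psi(b)\|_*\le C\delta^{2-\nu}\ \text{ for all }b,\qquad\|\mathcal D\Psi(b)\|_*\le C\mu|b|^{2-\rho-\nu}\ \text{ for }|b|>2r.$$
The second bound comes from the kernel of $\mathcal D$. The first is immediate for even $\nu$. For odd $\nu$, apply the formula
$$(-\Delta)^{1/2}u(b)=c\int\frac{2u(b)-u(b+y)-u(b-y)}{|y|^{\rho+1}}\,dy$$
to $u=(-\Delta)^{(\nu-3)/2}\Psi$, and split the integral at $|y|=\delta$. Both bounds are deterministic, so (5.1) yields
$$\mathrm E\int\langle F,\mathcal D\Psi\rangle\le C\epsilon\,\delta^{2-\nu}+Cd\mu.\tag{5.2}$$

*A lower estimate for the same quantity.* Apply Lemma 3.2 to each $R_i$, and to an independent Gaussian $R$ representing $\mathrm{cov}_k^-$. There are three kinds of terms.

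(i) *The terms containing $V$.* The function $\mathrm{dist}(b,L)^{2-\nu}$ has bounded $L^{\nu/(\nu-1)}$ norm on $\{|b|\le r\}$, uniformly in $L$. So its integral over $\Omega$ is at most $C\mu^{1/\nu}$. Also $\mathrm E\|V\|\le kd$ by (3.1). These terms total at most $Cd\mu^{1/\nu}$ in absolute value.

(ii) *The integral over $L$ for the independent $R$.* Given $s$, the density of $\pi x_t$ is at most $|s|^\rho$. Hence $\Pr\{\pi x_t\in\Omega\}\le C\mu$. By Lemma 3.3, this term is at most $Cd\mu^a$.

(iii) *The integrals over the $L_i$.* Call $x\in A_i$ *bad* if some $y\in\bigcup_jA_j$ satisfies $|\pi y-\pi x|\le2\delta$ and $|y-x|>\eta\sqrt d$.

For $x\in A_i$, the matrix $\Psi(\pi x)$ is $\theta(\pi x)$ times an average of matrices $yy^T/|y|^2$, with $y\in\bigcup_jA_j$ and $|\pi y-\pi x|\le2\delta$. Since $|x|^2-\langle x,y\rangle^2/|y|^2\le|x-y|^2$, we get
$$0\le\theta(\pi x)|x|^2-x^T\Psi(\pi x)x\le\theta(\pi x)\big(\eta^2d+|x|^2\mathbf 1_{\{x\text{ bad}\}}\big).\tag{5.3}$$

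Condition on the original list of Lemma 3.1, and fix $i$ and $t$. An additional common Haar rotation of the first $d-1$ coordinates preserves the law of the ensemble, and moves $x_t\in A_i$ along with it. For each $j$, the differences $y-x_t$ with $y\in A_j$ lie in a subspace of $\{x_d=0\}$ of dimension at most $k$. By (2.2) and a union bound,
$$\Pr\{x_t\text{ is bad}\}\le Cm(\delta/\eta)^\nu=C\mu\eta^{-\nu}.$$
Apply Lemma 3.3 to the two terms on the right of (5.3), with $p=1$ and $p=C\mu\eta^{-\nu}$ respectively. Since $\sum_i|w_i|\le2$,
$$\mathrm E\sum_iw_i\int_{L_i}x_i(b)^T\Psi(b)x_i(b)\,db\ge\omega c_0d-Cd\eta^2-Cd(\mu\eta^{-\nu})^a.$$

Combining (i)–(iii) with (5.2) gives
$$C\epsilon\,\delta^{2-\nu}\ge d\Big[\tfrac12c_1c_0-C\big(\eta^2+(\mu\eta^{-\nu})^a+\mu^a+\mu^{1/\nu}+\mu\big)\Big].$$
Choose first $\eta$ and then $\mu$ so small that the bracket is at least $c_1c_0/4$. Then $\epsilon\ge cd\,\delta^{\nu-2}$, which is the claim. $\square$

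**Corollary 5.1.** *Fix $k,\rho,d$ and $\kappa>1$, and let $\alpha=\limsup_{\epsilon\to0}\log m(\epsilon)/\log(1/\epsilon)$.*

1. *If $k\le\rho-4$, then $1+\frac2{\rho-k-1}\le\alpha\le1+\frac{k+1}{\rho-2}<2$. If also $k=1$, then $m(\epsilon)=\Theta(\epsilon^{-\rho/(\rho-2)})$.*
2. *If $k=\rho-3$, then $\alpha=2$.*
3. *If $k=\rho-2$, then $\alpha=3$. In fact $m(\epsilon)=\Theta((d/\epsilon)^3)$ for $\epsilon<1/2$, with constants independent of $d$.*

**Proof.** Only the upper bounds in parts 2 and 3 remain. Use independent Gaussian members with equal weights, and assume $\lambda_\rho(M)=1$. By symmetrization, the expected error is at most $2\mathrm E(\sum_iY_i^2)^{1/2}$, where $Y_i=|U_M(R_i)|/m$. For $1<p\le\nu/2$, (2.2) gives
$$\sum_i\Pr\{Y_i>\lambda\}\le Cm\big(d/(m\lambda)\big)^p.$$
If also $p<2$, Lemma 2.1 bounds the error by a constant times $d\,m^{1/p-1}$. Take $p=3/2$ when $\nu=3$, and let $p$ tend to $2$ when $\nu=4$. $\square$

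### 5.2. A lower bound below exponential size

**Theorem 5.2 (The Monte Carlo rate persists).** *For every $\beta\in(0,1)$ and $\kappa>1$ there are $c>0$ and $d_0$, depending only on $\beta$ and $\kappa$, with the following property. If $d\ge d_0$, $k+2\le\rho\le d^c$ and $d\le m\le e^{cd}$, then*
$$\mathrm{err}(m)\ge m^{-\beta}\sqrt{d/m}.$$

**Proof.** We show that every deterministic list has large error on average over $M=G^TG$, where $G$ is a $\rho\times d$ standard Gaussian matrix. Throughout, $c$ is small and $d$ is large in terms of $\beta$ and $\kappa$.

*Parameters.* Put $\eta=\beta/4$ and $p=30/\eta$. Let $n$ be the least positive integer with $(d/n)^n\ge m^2$. The integer $\lceil2cd\rceil$ has this property, so $n\le3cd$. By minimality, $(d/n)^n\le dm^2\le m^3$.

Put $Q=\binom{\rho+n}{n}$. Since $\rho/n\le(d/n)^c$, we have $Q\le(2e)^n(d/n)^{cn}$. As $d/n\ge1/(3c)$, a small enough $c$ ensures
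$$p^nQ\le(d/n)^{\eta n/3}\le m^\eta.\tag{5.4}$$

Fix the list $(w_i,R_i)$, and put
$$F=(\nu-2)\Big(\sum_iw_iU_{G^TG}(R_i)-\mathrm{cov}_k^-(G^TG)\Big).$$

*A polynomial correlated with the error.* We claim that there is a matrix-valued polynomial $H$ in $G$, of degree at most $2n$, with
$$\mathrm E|H|^2=1,\qquad\mathrm E\langle F,H\rangle\ge m^{-1/2-\eta}.\tag{5.5}$$
If $\sum_iw_i<1/2$, take $H=-I_d/\sqrt d$. The case $n=1$ of Lemma 2.5 gives $\mathrm E\langle F,H\rangle\ge k/(2\sqrt d)$, which suffices since $m\ge d$.

Now suppose $\sum_iw_i\ge1/2$. For a standard Gaussian vector $g\in\mathbb R^d$, define the symmetric tensor
$$T_R=\mathrm E_g(\Pi_Rg)^{\otimes2n}/(2n-1)!!,\qquad\text{so that}\qquad\langle T_R,x^{\otimes2n}\rangle=|\Pi_Rx|^{2n}.$$
As a $d^n\times d^n$ matrix, $T_R$ has rank at most $\binom{k+n-1}{n}\le Q$. Its trace $\tau$ is at least $1$ and does not depend on $R$. Comparing trace and rank gives
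$$\Big|\sum_iw_iT_{R_i}\Big|\ge\frac{\tau}{2\sqrt{mQ}}.$$
For Gaussian $R$ we have $\mathrm ET_R=\tau\,\mathrm Eu^{\otimes2n}$, with $u$ uniform on the unit sphere. Hence
$$|\mathrm ET_R|^2=\frac{\tau^2(2n-1)!!}{d(d+2)\cdots(d+2n-2)}\le\tau^2(n/d)^n\le\frac{\tau^2}{m^2}.$$
By (5.4), $16Q\le m$. So $T=\sum_iw_iT_{R_i}-\mathrm ET_R$ satisfies $|T|\ge1/(4\sqrt{mQ})$.

Tensor powers span the symmetric tensors, so $T=\sum_ja_jx_j^{\otimes2n}$ for some unit vectors $x_j$. Put $H_0=\sum_ja_jH_{x_j}$. By Lemma 2.5,
$$\mathrm E\langle F,H_0\rangle=|T|^2,\qquad\mathrm E|H_0|^2\le Q|T|^2.$$
Normalizing $H_0$ gives correlation at least $1/(4Q\sqrt m)$, and (5.5) follows from (5.4).

*Passing to the first moment.* Gaussian hypercontractivity states that $\|f\|_{L^p}\le(p-1)^n\|f\|_{L^2}$ for polynomials of degree at most $2n$ [8, Chapter 5]. Applying it entrywise, with Minkowski's inequality and (5.4), gives $\|\,|H|\,\|_{L^p}\le m^\eta$. So $\Pr\{|H|>m^{2\eta}\}\le m^{-30}$.

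Choose $0<z\le1/2$ with $(1+z)^2/(1-z)^2\le\kappa$. Let $\mathcal G$ be the event that all singular values of $G$ lie within $z\sqrt d$ of $\sqrt d$. They lie within $\sqrt\rho+t$ of $\sqrt d$ except with probability $2e^{-t^2/2}$ [6, Theorem II.13]. Hence $\Pr(\mathcal G^c)\le2e^{-z^2d/8}\le m^{-30}$.

The $L^{5/4}$ norm of $(\nu-2)/\chi_\nu^2$ is bounded by an absolute constant for $\nu\ge3$. Bounding each member by its trace gives $\|\,|F|\,\|_{L^{5/4}}=O(k)$, which is at most $m$. By Hölder's inequality with exponents $5/4,10,10$, the event $\mathcal G^c\cup\{|H|>m^{2\eta}\}$ contributes at most
$$m\cdot m^\eta\cdot(2m^{-30})^{1/10}\le\tfrac12m^{-1/2-\eta}$$
to $\mathrm E\langle F,H\rangle$. Together with (5.5), this yields
$$\mathrm E\big[|F|\mathbf 1_{\mathcal G}\big]\ge\tfrac12m^{-1/2-3\eta}.$$

On $\mathcal G$ we have $G^TG\in\mathcal M$, and $(\nu-2)\|\mathrm{cov}_k^-(G^TG)\|\le4k/d$ by (2.1). Since $\|F\|\ge|F|/\sqrt d$, the relative error on $\mathcal G$ is at least $\sqrt d\,|F|/(4k)$. Finally, $8k\le8Q\le m^\eta$. So the relative error integrated over $\mathcal G$ is at least $\sqrt d\,m^{-1/2-4\eta}$. This holds for every list, and averaging over the law of the ensemble completes the proof. $\square$

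Fix $k\le\rho-4$, $\kappa>1$ and $0<\beta<1/q-1/2$. Theorems 4.1 and 5.2 show that the least $m\ge d$ with $\mathrm{err}(m)\le m^{-1/2-\beta}$ is $e^{\Theta(d)}$ as $d\to\infty$. In particular, the factor $C^d$ in Theorem 4.1 cannot be replaced by a subexponential one.

## 6. Numerical illustration

The table evaluates Corollary 5.1 at $\rho=50$, the rank used in the experiments of [10]. The entries are computed from the formulas and are not simulation results.

| $k$ | 1 | 5 | 10 | 25 | 46 | 47 | 48 |
|---|---|---|---|---|---|---|---|
| Lower bound on $\alpha$ | 1.042 | 1.045 | 1.051 | 1.083 | 1.667 | 2 | 3 |
| Upper bound on $\alpha$ | 1.042 | 1.125 | 1.229 | 1.542 | 1.979 | 2 | 3 |

For independent projections, the experiments in [10] favour $k$ near the middle of its range. For optimal ensembles and $\rho\ge5$, the exponent $\alpha$ is uniquely minimized by $k=1$. This comparison concerns only the approximation error, since each $k$ has its own target matrix.

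## 7. Conclusions and future work

For matrices of low rank and ensembles of subexponential size, no choice of distribution, dependence or bounded weights improves on the error $\sqrt{d/m}$ by a fixed power of $m$. At fixed rank, the required size is moreover superlinear in $d$. At very high accuracy, the exponent $2$ of $1/\epsilon$ can be lowered exactly when $k\le\rho-4$. The lattice ensemble that achieves this is exponentially large, so it marks a limit of the method and is not a practical algorithm.

The exact exponent for $2\le k\le\rho-4$ remains open. Theorem 5.1 uses only the codimension of the singular set, while Theorem 4.1 also pays for its curvature, and closing the gap may require a lower bound that detects this curvature. We also do not know whether equal weights can achieve the rate of Theorem 4.1.
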